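# A Short Proof of Correctness for Automata Embeddings in Automata-Conditioned Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In automata-conditioned reinforcement learning (RL), a policy sees its task only through a pretrained embedding. The main theorem of Yalcinkaya et al. (2025) says that an encoder maximizing their pretraining objective causes no loss of optimality. Its proof rests on three earlier results about bisimulation metrics. We give a short proof that uses none of them. If two automata share an embedding but have a positive regression target, a small rotation of one vector improves the objective. At a maximizer, therefore, automata that share an embedding have identical successors, and any policy can be averaged over them without changing its return. The argument does not require the learned distance to fit its targets.

## 1. Introduction

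Automata-conditioned RL trains one policy for many temporal tasks, each specified at runtime by a Deterministic Finite Automaton (DFA). Yalcinkaya et al. (2024) pretrain an encoder from DFAs to vectors, freeze it, and pass its output to the policy. This raises the question of whether the encoder discards something the policy needs.

Yalcinkaya et al. (2025) propose a pretraining objective whose maximizers, by their main theorem, preserve optimality in every environment. Their proof has four stages. It obtains a bisimulation metric as a fixed point, identifies the learned distance with that metric, translates between two notions of bisimulation, and restates the control problem over embeddings. The first stage imports a contraction theorem for Wasserstein distances, its deterministic specialization, and a convergence theorem for jointly learned policies. The second stage is asserted, and it requires the encoder to fit the metric exactly.

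The theorem, however, depends only on which learned distances are zero. That can be read off the objective directly, because Euclidean distance has a corner at zero. Separating two coincident vectors gains a first-order amount in either direction of motion, whereas the smooth terms of the objective can oppose only one of the two directions.

**Contributions.** We prove the theorem from a single perturbation lemma. Both are stated in Section 4, and Appendix A contains the entire proof. Its only outside ingredient is the uniqueness of minimal DFAs, on which the problem's definition already relies. The proof covers the exact fit assumed by the original argument, as well as maximizers with nonzero error. Section 5 examines the hypotheses and plays no part in the proof.

**Related Work.** The three results imported by the original proof are due to Ferns et al. (2004), Castro (2020), and Zhang et al. (2021). We know of no other proof of the theorem. The multi-agent extension by Yalcinkaya et al. (2026) uses the separation of tasks as an established property. Kemertas and Aumentado-Armstrong (2021) study embedding collapse and give value bounds that grow with the metric-fitting error. Roh et al. (2026) point out that methods of this kind implicitly assume that the target metric embeds well. Freed et al. (2026) obtain bisimulations from the optima of a different objective, under a realizability assumption.

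Our perturbation is de Leeuw's (1984), from multidimensional scaling. He showed that at a local minimum of stress, points with positive weight and positive dissimilarity are distinct. We apply it on the sphere, where the recursive targets turn this one-step fact into a statement about whole words. The zero-distance recursion is the easy direction of the result of Ferns et al. (2004). That equivalent states can be merged safely is classical (Givan et al., 2003), and we verify it by the standard device of averaging a policy over its occupancy measure (Derman and Strauch, 1966; Puterman, 1994).

## 2. Background

**Notation.** As in the original paper, $\Delta(X)$ denotes the set of probability mass functions on $X$. All norms are Euclidean.

### 2.1. Markov Decision Processes

**Definition 1 (Markov Decision Process).** A Markov Decision Process (MDP) $\mathcal M$ has states $S$, actions $A$, transitions $P:S\times A\to\Delta(S)$, an initial distribution $\iota\in\Delta(S)$, and a discount $\gamma\in[0,1)$. Its rewards will be supplied by the task.

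### 2.2. Deterministic Finite Automata

**Definition 2 (Plan DFA).** A plan DFA over a finite alphabet $\Sigma$ is a DFA whose states are accepting, rejecting, or undecided, and whose accepting and rejecting states are sinks. Its *verdict* on a word is $1$, $-1$, or $0$, respectively, according to the state reached.

All DFAs below are plan DFAs, taken up to isomorphism. Minimization preserves verdicts and is canonical: two minimal DFAs with the same verdicts are equal (Hopcroft, 1971). We write $\mathcal A/a$ for the result of advancing the initial state of $\mathcal A$ by the letter $a$ and minimizing. The one-state accepting and rejecting DFAs, $\mathcal A_\top$ and $\mathcal A_\bot$, are called *terminal*.

## 3. DFA-Conditioned Reinforcement Learning

We recall the setting of Yalcinkaya et al. (2025).

**Definition 3 (DFA Space).** A DFA space $D$ is a set of DFAs over $\Sigma$ with at most $n$ states that contains both terminal DFAs and is closed under minimization and under $\mathcal A\mapsto\mathcal A/a$. In particular, $D$ is finite. The reward $R(\mathcal A,a)$ is $1$ if $\mathcal A/a=\mathcal A_\top$, is $-1$ if $\mathcal A/a=\mathcal A_\bot$, and is $0$ otherwise.

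When a word is read letter by letter, each reward is thus the starting DFA's verdict on the prefix read so far. Fix a task distribution $\mathcal D\in\Delta(D)$.

**Definition 4 (DFA-Conditioned RL Problem).** Given $\mathcal M$ and a labeling $L:S\to\Sigma$, a policy $\pi:S\times D\to\Delta(A)$ starts from $s_0\sim\iota$ and $\mathcal A_0\sim\mathcal D$ and generates
$$u_t\sim\pi(s_t,\mathcal A_t),\qquad s_{t+1}\sim P(s_t,u_t),\qquad \mathcal A_{t+1}=\mathcal A_t/L(s_{t+1}).$$
Let $\tau\le\infty$ be the first time at which $\mathcal A_t$ is terminal. The problem is to maximize
$$J(\pi)=\mathbb E\Big[\sum_{t<\tau}\gamma^tR\big(\mathcal A_t,L(s_{t+1})\big)\Big].$$

Including the term $t=\tau$ would replace $J$ by $(1+\gamma)J$ plus a constant, which affects nothing below.

## 4. Proving the Correctness of Automata Embeddings

An *encoder* is a map $\phi:D\to\mathcal Z=\mathbb R^m\setminus\{0\}$. A *latent policy* $\pi_{\mathcal Z}:S\times\mathcal Z\to\Delta(A)$ acts by $(\pi_{\mathcal Z}\circ\phi)(s,\mathcal A)=\pi_{\mathcal Z}(s,\phi(\mathcal A))$.

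**Problem 1.** Find an encoder $\phi$ such that, for every $\mathcal M$ and $L$, maximizing $J(\pi_{\mathcal Z}\circ\phi)$ is equivalent to maximizing $J(\pi)$. That is, the two problems have the same optimal value, and each attains it whenever the other does.

### 4.1. The Pretraining Objective

Pretraining uses the distance
$$d_\phi(\mathcal A,\mathcal B)=\left\|\frac{\phi(\mathcal A)}{\|\phi(\mathcal A)\|}-\frac{\phi(\mathcal B)}{\|\phi(\mathcal B)\|}\right\|.$$
An episode draws two DFAs independently from $\mathcal D$ and feeds both the same letters, chosen by a *pair policy* $\sigma:\mathcal Z^2\to\Delta(\Sigma)$. Let $\mu(\mathcal A,\mathcal B,a)\ge0$ be the weight with which the episodes of $(\sigma^*,\phi^*)$ sample a pair and a letter. The regression target of that sample is
$$Y(\mathcal A,\mathcal B,a)=|R(\mathcal A,a)-R(\mathcal B,a)|+\beta\,d_{\phi^*}(\mathcal A/a,\mathcal B/a),\tag{1}$$
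where $\beta\in(0,1)$ is the pretraining discount. The objective is
$$J_D(\sigma,\phi)=J_{\rm clip}(\sigma\circ\phi)-\sum_{\mathcal A,\mathcal B,a}\mu(\mathcal A,\mathcal B,a)\big(d_\phi(\mathcal A,\mathcal B)-Y(\mathcal A,\mathcal B,a)\big)^2.\tag{2}$$

Here $J_{\rm clip}$ is the surrogate objective of Proximal Policy Optimization (PPO; Schulman et al., 2017). PPO holds its samples and advantage estimates fixed, and the stop gradient in the original objective holds $Y$ fixed. All we use about $J_{\rm clip}$ is that it then depends only on the composite $(\sigma\circ\phi)(\mathcal A,\mathcal B)=\sigma(\phi(\mathcal A),\phi(\mathcal B))$. We call $(\sigma^*,\phi^*)$ a *maximizer* if it maximizes the objective (2) built from its own samples and targets.

The original statement leaves the encoder class and the sampling unspecified. Its proof takes maximality to mean that
$$d_{\phi^*}(\mathcal A,\mathcal B)=\max_{a\in\Sigma}Y(\mathcal A,\mathcal B,a)\quad\text{for all }\mathcal A,\mathcal B\in D.\tag{3}$$
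We prove the theorem from (3) with no further assumption. We also prove it from maximality itself, under the following conventions.

**Assumption 1.**

- *Capacity.* The maximum in (2) ranges over all encoders and pair policies, and $m\ge2$.
- *Sampling.* For each pair $(\mathcal A,\mathcal B)$, some letter maximizing $Y(\mathcal A,\mathcal B,\cdot)$ has positive weight.

Sampling holds when $\mathcal D$ has full support and $\sigma^*$ is greedy for $Y$, as it is in the original proof. It also holds when both $\mathcal D$ and $\sigma^*$ have full support. Section 5 shows that the theorem is false if either convention is simply omitted.

### 4.2. Separating Tasks without Computing Bisimulation Metrics

Call $\phi^*$ *trained* if it belongs to a maximizer under Assumption 1, or if it satisfies (3).

**Lemma 1.** *If $\phi^*$ is trained and $d_{\phi^*}(\mathcal A,\mathcal B)=0$, then $Y(\mathcal A,\mathcal B,a)=0$ for every $a\in\Sigma$.*

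Appendix A proves this by rotating one vector. By (1), the lemma says that two DFAs at distance zero earn equal rewards and stay at distance zero, whichever letter they read. This yields the main theorem of Yalcinkaya et al. (2025), in a form that covers suboptimal policies too.

**Theorem 1.** *Let $\phi^*$ be trained. For every $\mathcal M$, $L$, and DFA-conditioned policy $\pi$, there is a latent policy $\pi_{\mathcal Z}$ with $J(\pi_{\mathcal Z}\circ\phi^*)=J(\pi)$. In particular, $\phi^*$ solves Problem 1.*

The proof, also in Appendix A, shows that DFAs sharing an embedding agree on every nonempty word. If $D$ consists of minimal DFAs, then $\phi^*$ is injective on the nonterminal ones, since these all have verdict $0$ on the empty word. The two policy classes then coincide wherever a policy is consulted, so their $\arg\max$ sets are equal, which is how the original paper writes Problem 1. If an encoder merges two presentations of one task, that equality must be read as in Problem 1 above, because $\pi$ may break ties differently on the two presentations.

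## 5. Examples

This section explains the hypotheses.

**An exact fit is unavailable.** At $(\mathcal A_\top,\mathcal A_\bot)$, equation (3) reads $d=2+\beta d$. Hence $d=2/(1-\beta)$, which exceeds the diameter of the unit sphere. An argument through (3) therefore needs rescaled rewards, and then an isometric embedding of the resulting metric in the sphere. Our proof for maximizers needs neither. Both cases of our proof are unchanged if the reward term in (1) is multiplied by a positive constant.

**A sampling condition is needed.** Let $\mathcal D$ be concentrated on the DFA that accepts after the prefix $aab$ and rejects any deviation from it. Every sampled pair consists of two equal DFAs. All sampled distances, targets, and advantages vanish, so a constant encoder is a maximizer. Now take $S=A=\{a,b\}$ and $\gamma>0$, let the action be the next state, and label each state by itself. The optimal return is $\gamma^2$. A latent policy must choose $a$ and then $b$ from the same observation, so its return is at most $\gamma^2/4$.

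For the last two points, we use PPO with the one-step advantage $H=Y-d_{\phi^*}$ and take $\mu$ to be discounted visit counts. With denominators cleared, $J_{\rm clip}$ is a nonnegative combination, over pairs, of
$$\sum_a\min\Big\{p(a)H(a),\ \operatorname{clip}\big(p(a),(1-\epsilon)p^*(a),(1+\epsilon)p^*(a)\big)H(a)\Big\},$$
where $p$ and $p^*$ are the new and old letter distributions. This is at most $\max_aH(a)$, with equality when $p=p^*$ is greedy. A greedy policy therefore maximizes its own surrogate.

**Containing an injective encoder is not enough capacity.** The original capacity assumption, read literally, asks only that the class contain an injective encoder. Let $\Sigma=\{a,b,c,e\}$, and let $\mathcal D$ be uniform on $D=\{\mathcal A_\top,\mathcal A_\bot,\mathcal B_1,\mathcal B_2\}$. Here $\mathcal B_1$ accepts the first letters $a$ and $c$, $\mathcal B_2$ accepts $b$ and $c$, and each rejects the other first letters. Let $\phi^*$ send the four DFAs to $(1,0),(-1,0),(0,1),(0,1)$. Let the only other encoder in the class be injective with image in a single ray, so that all its distances vanish.

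Play $e$ if the pair contains $\mathcal A_\top$, otherwise $c$ if it contains $\mathcal A_\bot$, and otherwise $a$. This policy factors through $\phi^*$ and is greedy, with target $2+2\beta$ at every pair of distinct DFAs. Thus $\phi^*$ has the smaller squared error and is a maximizer within the class. Yet in the environment above, every latent policy has return $0$, while the optimum is $1/2$.

**Maximizers exist.** Unlike (3), the hypothesis of maximality under Assumption 1 can be met in every DFA space. Appendix B proves this.

**Proposition 1.** *If $\mathcal D$ has full support and $m\ge|D|$, then a maximizer satisfying Assumption 1 exists.*

## 6. Conclusion

The correctness of these automata embeddings follows from a local property of least squares: an optimum never leaves two vectors coincident when a sampled target between them is positive. No bisimulation metric has to be constructed or fitted. Like the original theorem, the result concerns maximizers and does not assert that PPO finds one.

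## Appendix A. Proofs of the Lemma and the Theorem

**Lemma 1.** *If $\phi^*$ is trained and $d_{\phi^*}(\mathcal A,\mathcal B)=0$, then $Y(\mathcal A,\mathcal B,a)=0$ for every $a\in\Sigma$.*

*Proof.* Under (3) this is immediate, since $Y\ge0$. So let $(\sigma^*,\phi^*)$ be a maximizer, and suppose some target at $(\mathcal A,\mathcal B)$ is positive. Then $\mathcal A\ne\mathcal B$, and by Sampling, $\mu Y>0$ at $(\mathcal A,\mathcal B,a)$ for some $a$.

Obtain $\phi_\theta$ from $\phi^*$ by rotating the vector of $\mathcal A$ alone through an angle $\theta$, in a fixed two-dimensional subspace containing it. For small $\theta\ne0$, no other DFA has the new vector. Let $\sigma_\theta$ treat that vector as $\sigma^*$ treats the old one, and agree with $\sigma^*$ otherwise. Then $\sigma_\theta\circ\phi_\theta=\sigma^*\circ\phi^*$, so $J_{\rm clip}$ is unchanged.

A distance in (2) that is positive at $\theta=0$ is differentiable there. A distance that is zero at $\theta=0$ either stays zero or equals $2|\sin(\theta/2)|$. Each term of this last kind changes $J_D$ by $2\mu Y|\theta|+o(|\theta|)$, and the term of $(\mathcal A,\mathcal B,a)$ is one of them. Hence
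$$J_D(\sigma_\theta,\phi_\theta)-J_D(\sigma^*,\phi^*)=b\theta+c|\theta|+o(|\theta|)$$
with $b\in\mathbb R$ and $c>0$. For small $\theta\neq0$ with $b\theta\ge0$, this is positive, contradicting maximality. ∎

**Theorem 1.** *Let $\phi^*$ be trained. For every $\mathcal M$, $L$, and DFA-conditioned policy $\pi$, there is a latent policy $\pi_{\mathcal Z}$ with $J(\pi_{\mathcal Z}\circ\phi^*)=J(\pi)$. In particular, $\phi^*$ solves Problem 1.*

*Proof.* Suppose $\phi^*(\mathcal A)=\phi^*(\mathcal B)$, and feed both DFAs any word. By Lemma 1 and (1), each letter gives them equal rewards and leaves them at distance zero. So they have the same verdict on every nonempty word. For each letter $a$, the minimal DFAs $\mathcal A/a$ and $\mathcal B/a$ then have the same verdicts, and are equal. Thus, under every action, $(s,\mathcal A)$ and $(s,\mathcal B)$ have the same expected reward and the same next-state distribution.

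Restrict attention to product states whose DFA is nonterminal. On these states, let $\nu$ be the row vector of initial probabilities, $P_\pi$ the substochastic transition matrix of $\pi$, and $r_\pi$ the vector of its expected rewards. Then
$$J(\pi)=\rho\,r_\pi,\qquad\text{where}\quad\rho=\sum_{t\ge0}\gamma^t\nu P_\pi^t=\nu+\gamma\rho P_\pi.$$

Group the states $(s,\mathcal A)$ by the value $(s,z)=(s,\phi^*(\mathcal A))$. Let $\pi_{\mathcal Z}(s,z)$ be the $\rho$-weighted average of $\pi$ over the group, chosen arbitrarily if the group has weight zero. Put $\pi'=\pi_{\mathcal Z}\circ\phi^*$. Within each group, $\pi$ and $\pi'$ give each action the same total $\rho$-weight, and all members respond to that action identically. Therefore
$$\rho P_{\pi'}=\rho P_\pi\qquad\text{and}\qquad\rho\,r_{\pi'}=\rho\,r_\pi.$$

The first equality gives $\rho=\nu+\gamma\rho P_{\pi'}$. Since $\gamma<1$ and $\rho$ has finite mass, iterating it yields $\rho=\sum_t\gamma^t\nu P_{\pi'}^t$. The second equality now gives $J(\pi')=\rho\,r_{\pi'}=J(\pi)$.

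Conversely, every $\pi_{\mathcal Z}\circ\phi^*$ is a DFA-conditioned policy. The two classes thus achieve the same set of returns, and Problem 1 is solved. ∎

The original paper uses one symbol for both discounts, which formally allows $\beta=\gamma=0$. In that case Lemma 1 still gives equal rewards, and the averaging step needs nothing more.

## Appendix B. Existence of Maximizers

**Proposition 1.** *If $\mathcal D$ has full support and $m\ge|D|$, then a maximizer satisfying Assumption 1 exists.*

*Proof.* We use the surrogate and weights specified in Section 5, together with Kakutani's (1941) theorem: a set-valued self-map of a nonempty compact convex subset of Euclidean space has a fixed point if its graph is closed and its values are nonempty and convex.

Let $E$ be the compact convex set of positive semidefinite $D\times D$ matrices with unit diagonal. Since $m\ge|D|$, these are exactly the Gram matrices of normalized encoders. The distances of $G\in E$ are $d_G=\sqrt{2-2G}$, taken entrywise. For $Y\ge0$, the error
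$$(d_G-Y)^2=2-2G-2Y\sqrt{2-2G}+Y^2$$
is convex in $G$, a fact familiar from full-dimensional scaling (see Groenen and Heiser, 1996).

A point $(G,p)\in E\times\Delta(\Sigma)^{D\times D}$ determines targets $Y_G$ and weights $\mu_p$, both continuously. Send it to the set of all $(G',p')$ such that $G'$ minimizes $\sum\mu_p(d_{G'}-Y_G)^2$ and $p'$ is greedy for $Y_G$. These sets are nonempty and convex, and the graph is closed by continuity. So there is a fixed point $(G,p)$.

Realize $G$ by unit vectors and rescale them to distinct lengths. The resulting encoder $\phi^*$ is injective, so $p=\sigma^*\circ\phi^*$ for some $\sigma^*$. This pair minimizes the squared error and, being greedy, maximizes $J_{\rm clip}$. Sampling holds because $p$ is greedy and $\mathcal D$ has full support. ∎
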